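\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\trace}{trace}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{On how many eigenvalues the graph moments are worth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks without node correspondence can be clustered by their first $J$ graph moments, that is, by traces of powers of the adjacency matrix. The parameter $J$ has been interpreted as an effective number of eigenvalues. We show that $J$ moments are in fact worth $J^3$ eigenvalues: for every $2<p<\infty$, they determine the spectrum of a graphon in $\ell^p$ with the same order of worst-case error as its top $J^3$ eigenvalues do. They determine each individual eigenvalue to within order $J^{-3/2}\log J$. This is sharp, and no continuous summary with $J$ coordinates can gain more than the logarithm. No assumption on rank, smoothness or eigengaps is needed. We also find the sharp rate when the moments are known only approximately. As a consequence we obtain, up to constants, the spectral separation needed to cluster dense $n$-node networks by log moments. It stops improving once $J$ reaches $\log n/\log\log n$.
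\end{abstract}

\section{Introduction}
In many data sets each observation is a whole network, and the nodes of one network cannot be matched with those of another. To cluster such data one replaces each network by a short vector that does not depend on the node labels. The spectrum of the adjacency matrix offers two obvious choices. One can keep the largest few eigenvalues, or the first few power sums of all the eigenvalues, which are called the graph moments.

Mukherjee, Sarkar and Lin \cite{MSL} chose the moments. Their method, Network Clustering based on Log Moments (NCLM), applies spectral clustering to the logarithms of the first $J$ of them. They describe $J$ as an effective count of the eigenvalues in use, and they report that NCLM with $J=8$ clustered a collection of real networks better than the top $30$ eigenvalues did. Their theory shows that the log moments concentrate, but not how different two spectra must be for $J$ moments to tell them apart. This leads to our question. \emph{How many eigenvalues are $J$ moments worth?}

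Newton's identities suggest the answer $J$, since $J$ power sums determine $J$ numbers. A graphon has infinitely many eigenvalues, all mixed into every moment, so one might expect even less. We show that the answer is $J^3$, when a summary is judged by the largest $\ell^p$ distance between two spectra that it confuses. In the maximum norm the answer is $J^3/\log^2J$. Thus order $(\varepsilon^{-1}\log\varepsilon^{-1})^{2/3}$ moments are necessary and sufficient to determine every eigenvalue to within $\varepsilon$, although there may be order $\varepsilon^{-2}$ eigenvalues larger than $\varepsilon$.

This economy requires precision. If the moments are known to within $\delta$, only about $\log(1/\delta)/\log\log(1/\delta)$ of them are useful in the worst case. Our main theorem gives matching upper and lower bounds for all $J$, $\delta$ and $p$ at once, with absolute constants. From it we derive the separation at which NCLM is consistent, and we exhibit mixtures, separated by a constant factor less, on which it fails.

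Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:framework} sets up the comparison. The results are stated in Section~\ref{sec:theory}. Section~\ref{sec:examples} describes the graphons behind the lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Related work}\label{sec:related}
We first describe work on moments as network features, and then work on recovering a spectrum from its moments.

Concentration of the log moments is proved in \cite{MSL}, where separation is discussed for simple blockmodels. The closed walks that dominate the expected moments are identified in \cite{MOW}, and a different method for clustering without node correspondence is analyzed in \cite{SVG}. Two graphons have the same spectrum exactly when all their cycle densities agree \cite{HILS}. Theorem~\ref{thm:main} is a sharp quantitative form of this fact.

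The standard quantitative tool is due to Kong and Valiant \cite{KV}. Two probability measures on $[-1,1]$ with the same first $J$ moments are within $O(1/J)$ in Wasserstein distance, and a Chebyshev construction shows that this is sharp. The bound has been applied to graphs \cite{CKSV} and to kernel operators of finite rank \cite{CCL}. It controls the average error of the eigenvalues. Applied to the measures in \eqref{eq:omega} below, it gives only $O(J^{-1/3})$ for a single eigenvalue of a graphon. Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS} show that $J>\log n$ power sums determine the largest of $n$ nonnegative numbers within a factor $1+O(\log^2n/J^2)$, and they give nearly matching lower bounds. Approximations that improve near zero are used in \cite{BST} for finite-dimensional quantum states, and convergent moment approximations to the spectrum of a given trace-class operator are constructed in \cite{BHC}.

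The closest idea is deflation. Bhattacharjee, Jayaram, Musco, Musco and Ray \cite{BJMMR} estimate the spectral density of a matrix with Wasserstein error about $\varepsilon$ times its $(l+1)$-th singular value. They use about $l+1/\varepsilon$ matrix-vector products, up to logarithmic factors in the dimension and, for the Lanczos method, in the eigengaps. Taking $l=1/\varepsilon=J$ suggests our exponent $3/2$. Their algorithms have access to more than the traces, however, and their guarantee is again an average. Our bounds use only traces, hold for every eigenvalue, involve neither the dimension nor the gaps, and are sharp including the logarithm.

Several of our tools are classical. Proposition~\ref{prop:resolvent} combines resolvent decay in the style of Combes and Thomas \cite{CT} with the geometric-mean argument behind superlinear convergence of conjugate gradients \cite{Win}. The lower bounds use Chebyshev nodes, as in \cite{KV,AOSS}, together with a theorem of Markov \cite{KN} and the Rudin--Shapiro signs \cite{Rud}. The use of the Borsuk--Ulam theorem against continuous summaries follows \cite{DHM}.

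\section{A framework for comparing summaries}\label{sec:framework}
A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Any atomless standard probability space may replace the unit interval. List the eigenvalues of the associated integral operator with multiplicity, padding with zeros, so that
\begin{equation}\label{eq:ordered}
\lambda_1\ge\lambda_2\ge\dots\ge0\ge\dots\ge\lambda_{-2}\ge\lambda_{-1},
\qquad \sum_i\lambda_i^2\le1 .
\end{equation}
We call any real sequence satisfying \eqref{eq:ordered} an \emph{ordered sequence}. For $2\le p\le\infty$, the spectral distance between two graphons is
\[
d_p(U,W)=\|\lambda(U)-\lambda(W)\|_p\le2 .
\]
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Population summaries}
The \emph{moments} of $W$ are its edge density $t_2(W)=\iint W$ and its cycle densities
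\[
t_k(W)=\sum_i\lambda_i(W)^k\in[0,1],\qquad k\ge3;
\]
see \cite[Section 7.5]{Lov}. We measure a summary by the largest spectral distance that it can miss. For the first $J$ moments, known to within $\delta$, this is
\[
\Delta_p(J,\delta)=\sup\{d_p(U,W):|t_k(U)-t_k(W)|\le\delta\text{ for }2\le k\le J\}.
\]
We allow $J=\infty$. For the top $r$ eigenvalues of each sign it is
\[
\Delta_p^{\rm top}(r)=\sup\{d_p(U,W):\lambda_i(U)=\lambda_i(W)\text{ for }|i|\le r\}.
\]
We say that $J$ moments are \emph{worth} $r$ eigenvalues if $\Delta_p(J,0)$ and $\Delta_p^{\rm top}(r)$ have the same order.

\subsection{Sampled networks}
To sample an $n$-node network from $W$, draw independent uniform points $\xi_1,\dots,\xi_n$ and join each pair $i<j$ independently with probability $W(\xi_i,\xi_j)$. For the adjacency matrix $A$, put
\[
m_k(A)=\trace(A/n)^k,\qquad g_J(A)=(\log m_2(A),\dots,\log m_J(A)).
\]
Define $g_J(W)$ in the same way from the $t_k(W)$. Given networks $A_1,\dots,A_T$ and a number of clusters $K$, the NCLM algorithm of \cite{MSL} has three steps.
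\begin{enumerate}
\item Compute $g_J(A_1),\dots,g_J(A_T)$.
\item Form the matrix $\hat D$ with $\hat D_{ij}=\|g_J(A_i)-g_J(A_j)\|_2$.
\item Apply spectral clustering to $\hat D$.
\end{enumerate}
By spectral clustering we mean exact $K$-means on the rows of the $T\times K$ matrix of orthonormal eigenvectors for the $K$ eigenvalues of largest modulus.

\section{Theory}\label{sec:theory}
The results are expressed through the rate
\[
R_p(x)=\left(\frac{\min\{p,\log x\}}{x^{3/2}}\right)^{1-2/p},\qquad x\ge2 .
\]
Changing $x$ by a bounded factor changes $R_p(x)$ by a bounded factor, uniformly in $p$.

\subsection{Results on graph moments}
For $0<\delta\le1/16$ let $J_\delta=\log(1/\delta)/\log\log(1/\delta)$, and let $J_0=\infty$.

\begin{thm}[Resolution of the moments]\label{thm:main}
Let $2\le p\le\infty$, $3\le J\le\infty$ and $0\le\delta\le1/16$, and suppose that $J_*=\min\{J,J_\delta\}$ is finite. Then
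\[
\Delta_p(J,\delta)\asymp R_p(J_*).
\]
The upper bound also holds for $\|\lambda-\mu\|_p$ whenever $\lambda,\mu$ are ordered sequences whose power sums of orders $3,\dots,J$ differ by at most $\delta$.
\end{thm}

For $p=\infty$, the two extreme cases are
\[
\Delta_\infty(J,0)\asymp\frac{\log J}{J^{3/2}},\qquad
\Delta_\infty(\infty,\delta)\asymp\frac{(\log\log(1/\delta))^{5/2}}{(\log(1/\delta))^{3/2}} .
\]
The next proposition gives the two benchmarks against which to read these rates.

\begin{prop}[Other summaries]\label{prop:other}\leavevmode
\begin{enumerate}
\item[(i)] For $r\ge1$ and $2\le p\le\infty$, we have $\Delta_p^{\rm top}(r)\asymp r^{-(1/2-1/p)}$.
\item[(ii)] Let $J\ge4$, and let $F$ map graphons to $\R^J$, continuously in the uniform norm. Then there are $U,W$ with $F(U)=F(W)$ and $d_\infty(U,W)\ge cJ^{-3/2}$. For a suitable such $F$, the equality $F(U)=F(W)$ implies $d_\infty(U,W)\le CJ^{-3/2}$.
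\end{enumerate}
\end{prop}

Comparing Theorem~\ref{thm:main} with part (i) answers our question.

\begin{cor}
For each fixed $2<p<\infty$, the first $J$ moments are worth $J^3$ eigenvalues. For $p=\infty$ they are worth $J^3/\log^2J$ eigenvalues.
\end{cor}

For $p=2$ neither error tends to zero. Part (ii) shows that in the maximum norm the moments lose exactly a factor of order $\log J$ against the best continuous summary of the same length. The competitors here include every list of $J$ graphlet densities.

Since the upper bound concerns sequences, it applies to finite matrices after scaling.

\begin{cor}
Let $A,B$ be real symmetric $n\times n$ matrices with $\trace A^k=\trace B^k$ for $3\le k\le J$. Then, for every $i$, their $i$-th largest eigenvalues differ by at most
\[
C\max\{\|A\|_F,\|B\|_F\}\,J^{-3/2}\log J .
\]
\end{cor}

By Newton's identities, the top $J$ coefficients of a monic real-rooted polynomial therefore locate all its roots to within $CJ^{-3/2}\log J$ times their Euclidean norm, whatever the degree.

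Smooth graphons have faster eigenvalue decay, and the moments benefit from it. For $\alpha\ge1/2$, let $\mathcal W_\alpha$ be the class of graphons whose $j$-th largest eigenvalue in modulus is at most $j^{-\alpha}$ in modulus, for every $j$. The class $\mathcal W_{1/2}$ contains all graphons.

\begin{thm}[Faster decay]\label{thm:decay}
For $J\ge3$, the supremum of $d_\infty(U,W)$ over $U,W\in\mathcal W_\alpha$ with equal moments $t_2,\dots,t_J$ has order $J^{-\alpha-1}\log J$, with constants depending only on $\alpha$.
\end{thm}

The following heuristic explains the rates. A polynomial of degree $J$ can spend half of its roots on the largest eigenvalues. The other eigenvalues lie in an interval of length about $J^{-\alpha}$, which the remaining degree resolves into about $J$ cells. A moment problem for general measures could still move a small fraction of mass a long way. Eigenvalues have integer multiplicities, however, so once less than one eigenvalue can move a given distance, none can. Reaching that point costs the logarithm.

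\subsection{Results on NCLM}
Fix $T$, $K\ge2$ and labels $z_1,\dots,z_T$ taking every value in $\{1,\dots,K\}$. Let $A_1,\dots,A_T$ be independent $n$-node networks, with $A_i$ sampled from $W_{z_i}$. The graphons and the integer $J\ge3$ may depend on $n$. Put $\ell_n=\log n/\log\log n$.

\begin{thm}[Separation needed by NCLM]\label{thm:nclm}
Let $2\le p\le\infty$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that the graphons are bounded below by a fixed $b>0$, that $J\le\ell_n$, and that
\[
d_p(W_a,W_{a'})\ge C R_p(J)\qquad\text{for all }a\ne a'.
\]
Then NCLM returns the true partition with probability tending to one.
\item[(ii)] Let $K=2$ and let $J=J(n)$ be arbitrary. There are graphons $W_1,W_2$ with values in $[1/16,3/4]$ and
\[
d_p(W_1,W_2)\ge cR_p(\min\{J,\ell_n\}),
\]
and numbers $v_n>0$, with the following property. Whatever the labels, $\hat D/v_n$ converges in distribution to $(|Z_i-Z_j|)_{i,j\le T}$, where the $Z_i$ are independent standard normal variables. If $T\ge3$, the probability that NCLM returns a wrong partition stays bounded away from zero.
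\end{enumerate}
\end{thm}

The limit in (ii) does not involve the labels at all. The two parts match up to constants, and they show that taking $J$ beyond $\ell_n$ brings no gain in the order of the worst case. With the best choice of $J$, the separation that NCLM needs in $d_\infty$ has order $(\log\log n)^{5/2}/(\log n)^{3/2}$.

\section{A family of examples}\label{sec:examples}
A graphon must take values in $[0,1]$, so lower bounds for sequences do not automatically transfer to graphons. All our lower bounds use the following family.

Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ have finitely many nonzero terms, and put
\[
\cN_\sigma(t)=\#\{j:\sigma_j>t\},\qquad \|\sigma\|_*=\int_0^\infty\sqrt{\cN_\sigma(t)}\,dt .
\]
Minkowski's inequality gives $\|\sigma\|_2\le\|\sigma\|_*$. By \cite[Theorem I]{Rud}, there are signs $\epsilon_j=\pm1$ such that $|\sum_{j=1}^N\epsilon_je^{ijx}|\le5\sqrt N$ for all $N\ge1$ and all real $x$. On $(\R/\Z)\times\Z_2\times\{\frac12,1\}$ with the uniform measure, define
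\[
W_\sigma\big((x,y,\theta),(x',y',\theta')\big)=\frac{\theta\theta'}2\Big(1+\one\{y\ne y'\}f(x-x')\Big),
\qquad f(x)=4\sum_j\epsilon_j\sigma_j\cos2\pi jx .
\]

\begin{prop}\label{prop:family}
Let $\|\sigma\|_*\le1/40$ and $\Lambda=5/16$. Then $W_\sigma$ takes values in $[1/16,3/4]$. Its nonzero eigenvalues are $\Lambda$ and, for each $\sigma_j>0$, two copies each of $\Lambda\sigma_j$ and $-\Lambda\sigma_j$. Consequently $d_p(W_\sigma,W_{\sigma'})=4^{1/p}\Lambda\|\sigma-\sigma'\|_p$ for two such sequences. The moments are $t_2(W_\sigma)=9/32$ and
\begin{equation}\label{eq:moments}
t_k(W_\sigma)=\Lambda^k\Big(1+4\cdot\one\{k\text{ even}\}\sum_j\sigma_j^k\Big),\qquad k\ge3 .
\end{equation}
\end{prop}

For a small example, take $\sigma=(7,7)/500$ and $\sigma'=(8,5,3)/500$. Since $2\cdot7^4=8^4+5^4+3^4$, the two graphons have the same $g_5$, although their ranks are $9$ and $13$. The pairs that attain Theorem~\ref{thm:main} for fixed finite $p$ are more extreme. One graphon has order $J^3$ eigenvalues of size about $J^{-3/2}$ at positions where the other has zeros.

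\section{Discussion}\label{sec:disc}
We have compared two spectral summaries of a network by the differences that they can miss. Coordinate for coordinate, the moments are far more informative than the top eigenvalues, and in the maximum norm they are within a logarithm of optimal. Their weakness is the precision they require. The advantage lasts while $J\log J$ is at most of order $\log n$, and NCLM cannot resolve all spectral differences that are polynomially small in $n$.

These are worst-case statements. We have not optimized the constants, and the bounds do not predict performance at a particular small $J$. They concern spectral distance, which vanishes between cospectral graphons. Theorem~\ref{thm:nclm} is proved for dense networks. A common sparsity factor only translates the population log moments, but the sampling error changes, and we leave the sharp separation in that case open.

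\appendix
\section{Proofs and auxiliary results}
We will use the inequalities
\begin{equation}\label{eq:Jdelta}
J_\delta^{-2J_\delta}\le\delta\le J_\delta^{-J_\delta},\qquad 0<\delta\le1/16 .
\end{equation}
They hold because $\ell=\log\log(1/\delta)\ge1$ and $\log J_\delta=\ell-\log\ell\in[\ell/2,\ell]$.

\subsection{Upper bounds}
Let $q\ge1$, and let $\lambda,\mu$ be ordered sequences whose power sums of orders $3,\dots,q+2$ differ by at most $\delta$. Writing $[y]$ for the unit mass at $y$, define
\begin{equation}\label{eq:omega}
\omega_\lambda=\sum_i\lambda_i^2\,[\lambda_i]+(1-\|\lambda\|_2^2)\,[0],\qquad
\omega=\frac{\omega_\lambda+\omega_\mu}2,\qquad \nu=\omega_\lambda-\omega_\mu .
\end{equation}
Then $\omega_\lambda,\omega_\mu,\omega$ are probability measures on $[-1,1]$, and
\begin{equation}\label{eq:nu}
|\nu|\le2\omega,\qquad \Big|\int y^j\,d\nu(y)\Big|\le\delta\quad(0\le j\le q).
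\end{equation}
Let $S$ be the set of atoms of $\omega$. Let $\beta>0$ be such that every product of $q$ distinct elements of $S$ has modulus at most $\beta^q$. Since $\sum_{y\in S}y^2\le2$, the inequality of arithmetic and geometric means always allows
\begin{equation}\label{eq:beta}
\beta=\sqrt{2/q}.
\end{equation}
We first approximate $F_z(y)=1/(y-z)$ by polynomials. We deduce that the Cauchy transform of $\nu$ is small, and then that few eigenvalues can move far.

\begin{prop}[Polynomial approximation]\label{prop:resolvent}
Let $|\Im z|=s>0$, and let $Q_z$ be the orthogonal projection of $F_z$ in $L^2(\omega)$ onto the polynomials of degree at most $q$. Then
\[
\|F_z-Q_z\|_{L^2(\omega)}\le(1+2s/\beta)^{-q/4}\,\|F_z\|_{L^2(\omega)} .
\]
\end{prop}

\begin{proof}
If $|S|\le q+1$ the left side is zero, so assume otherwise. The orthonormal polynomials $p_0,p_1,\dots$ of $\omega$ form a basis of $L^2(\omega)$. In this basis the operator $M$ of multiplication by $y$ is real, symmetric and tridiagonal, with off-diagonal entries $a_j=\langle Mp_{j-1},p_j\rangle>0$.

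The matrix $(\langle Mp_{j-1},p_i\rangle)_{i,j=1}^q$ is triangular with diagonal $a_1,\dots,a_q$. As it is a submatrix of $M$, its singular values are at most the $q$ largest singular values of $M$. The singular values of $M$ are the numbers $|y|$, $y\in S$. Taking the determinant gives $a_1\cdots a_q\le\beta^q$. Since $x\mapsto\log(1+e^x)$ is convex and increasing,
\begin{equation}\label{eq:product}
\prod_{j=1}^q(1+2s/a_j)\ge(1+2s/\beta)^q .
\end{equation}

Write $F_z=\sum_lu_lp_l$ and $\tau_j=\sum_{l\ge j}|u_l|^2$. For $1\le j\le q$, the function $(M-z)F_z=1$ is orthogonal to $v=\sum_{l\ge j}u_lp_l$. Hence
\[
0=\langle(M-z)v,v\rangle+a_ju_{j-1}\overline{u_j}.
\]
Taking imaginary parts,
\[
s\tau_{j+1}\le s\tau_j\le a_j|u_{j-1}||u_j|\le\frac{a_j}2(\tau_{j-1}-\tau_{j+1}).
\]
So $(1+2s/a_j)\tau_{j+1}\le\tau_{j-1}$. We may assume $\tau_{q+1}>0$. Multiplying over $j$, cancelling, and using \eqref{eq:product}, we get
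\[
(1+2s/\beta)^q\,\tau_{q+1}^2\le(1+2s/\beta)^q\,\tau_q\tau_{q+1}\le\tau_0\tau_1\le\tau_0^2 .
\]
Now take fourth roots.
\end{proof}

For $0<s\le1$ put
\[
\varepsilon(s)=(1+2s/\beta)^{-q/4}+\delta\,(2/s)^{q+1}.
\]

\begin{prop}[Cauchy transform]\label{prop:cauchy}
The function $G(z)=\int F_z\,d\nu$ satisfies
\[
\|G(\cdot\pm is)\|_{L^2(\R)}\le2\sqrt{\pi/s}\;\varepsilon(s).
\]
\end{prop}

\begin{proof}
Let $z=x\pm is$. For each real $y$ we have $\int_\R|F_z(y)|^2dx=\pi/s$. By \eqref{eq:nu} and Proposition~\ref{prop:resolvent}, the $L^2(dx)$ norm of $\int(F_z-Q_z)\,d\nu$ is therefore at most $2\sqrt{\pi/s}\,(1+2s/\beta)^{-q/4}$.

It remains to treat $Q_z=\sum_{j\le q}u_jp_j$, where the sum stops at $|S|-1$ if $|S|\le q$. The polynomial $(p_j(y)-p_j(z))/(y-z)$ is orthogonal to $p_j$, so $u_jp_j(z)=\int p_j^2F_z\,d\omega$. By Minkowski's inequality this has $L^2(dx)$ norm at most $\sqrt{\pi/s}$.

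All roots of $p_j$ lie in $[-1,1]$. Hence the moduli of the coefficients of $y\mapsto p_j(y)/p_j(z)$ sum to at most $(2/s)^j$. By \eqref{eq:nu}, the $L^2(dx)$ norm of $\int u_jp_j\,d\nu$ is at most $\delta(2/s)^j\sqrt{\pi/s}$. Finally, $\sum_{j\le q}(2/s)^j\le(2/s)^{q+1}$.
\end{proof}

\begin{prop}[Few eigenvalues move far]\label{prop:count}
For $0<s\le1$,
\[
\#\{i:|\lambda_i-\mu_i|>2s\}\le Cs^{-2}\varepsilon(s)^{1/64}.
\]
\end{prop}

\begin{proof}
Write $\varepsilon=\varepsilon(s)$. If $\varepsilon\ge1$, the claim follows from $\|\lambda-\mu\|_2\le2$. Otherwise let $\kappa=\frac12\log(1/\varepsilon)>0$. Fix $t>0$, put $u=t+s/2$, and define the entire functions
\[
\phi(z)=\Phi\big(\sqrt\kappa\,(z-u)/s\big),\qquad
\psi(z)=\Big(\frac{\phi(z)-\phi(0)}z\Big)^2=\Big(\int_0^1\phi'(rz)\,dr\Big)^2,
\]
where $\Phi$ is the standard normal distribution function. We claim:
\begin{enumerate}
\item[(a)] $|\psi(z)|\le Ce^\kappa\max\{|\Re z|,u\}^{-2}$ when $|\Im z|\le s$;
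\item[(b)] $0\le\psi(y)\le Cu^{-2}e^{-\kappa/32}$ for real $y\le t$;
\item[(c)] $0\le y^2\psi(y)\le1$ for real $y$, and $y^2\psi(y)\ge1-2e^{-\kappa/8}$ for $y>t+s$.
\end{enumerate}
If $|\Re z|\le u/2$, then, using $u\ge s/2$,
\[
|\phi'(z)|\le\frac{\sqrt\kappa}s\,e^{-\kappa u^2/(8s^2)}\,e^{\kappa(\Im z)^2/(2s^2)}
\le\frac Cu\,e^{-\kappa/64}\,e^{\kappa(\Im z)^2/(2s^2)}.
\]
The second formula for $\psi$ gives (a) and (b) in this range. Outside it we use the first formula. Integrating the normal density along a horizontal line gives $|\Phi(x+iy)|\le e^{y^2/2}$, which proves (a). The bound $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$ shows that $\phi\le\frac12e^{-\kappa/8}$ on $(-\infty,t]$ and $\phi\ge1-\frac12e^{-\kappa/8}$ on $[t+s,\infty)$. This proves (b) and (c).

Let $\cN_\lambda(t)=\#\{i:\lambda_i>t\}$, and note that $\cN_\lambda(t+s)\le u^{-2}$. By (b) and (c),
\[
\int\psi\,d\omega_\lambda\ge\cN_\lambda(t+s)-2u^{-2}e^{-\kappa/8},\qquad
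\int\psi\,d\omega_\mu\le\cN_\mu(t)+Cu^{-2}e^{-\kappa/32}.
\]
By (a), Cauchy's formula represents $\psi(y)$ as an integral over the two lines $\Im z=\pm s$. Integrate this formula against $\nu$ and apply the Cauchy--Schwarz inequality. With Proposition~\ref{prop:cauchy}, this gives
\[
\Big|\int\psi\,d\nu\Big|\le\frac1{2\pi}\sum_\pm\|\psi(\cdot\pm is)\|_2\,\|G(\cdot\pm is)\|_2
\le Ce^\kappa u^{-3/2}s^{-1/2}\varepsilon .
\]
Since $e^\kappa=\varepsilon^{-1/2}$ and $u\ge s/2$, we conclude that
\[
\cN_\lambda(t+s)-\cN_\mu(t)\le Cs^{-1/2}(t+s/2)^{-3/2}\varepsilon^{1/64}.
\]
Both sequences are ordered, so the positive part of the left side equals $\#\{i\ge1:\mu_i\le t<\lambda_i-s\}$. Integrating over $t>0$ yields
\[
\sum_{i\ge1}(\lambda_i-\mu_i-s)_+\le Cs^{-1}\varepsilon^{1/64}.
\]
Each $i\ge1$ with $\lambda_i-\mu_i>2s$ contributes at least $s$. The other three cases follow by exchanging the sequences and by changing their signs.
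\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Since $\|\lambda-\mu\|_p\le2$, we may assume that $J_*$ exceeds a large absolute constant. Take $q=\lfloor J_*/4\rfloor\le J-2$, $h=q^{-3/2}$, and $\beta$ as in \eqref{eq:beta}. By \eqref{eq:Jdelta}, $\delta\le q^{-4q}$. For $1\le L\le q$ we thus have
\[
\varepsilon(Lh)\le(1+L/q)^{-q/4}+q^{-4q}(2q^{3/2})^{q+1}\le e^{-L/8}+e^{-q}\le2e^{-L/8}.
\]
Proposition~\ref{prop:count} gives
\begin{equation}\label{eq:tail}
\#\{i:|\lambda_i-\mu_i|>2Lh\}\le C(Lh)^{-2}e^{-cL}.
\end{equation}
For $L_0=\lceil C\log q\rceil\le q$, with $C$ large, the right side is less than one. Hence $\|\lambda-\mu\|_\infty\le2L_0h$. Interpolation with $\|\lambda-\mu\|_2\le2$ gives $\|\lambda-\mu\|_p\le C(h\log q)^{1-2/p}$.

For finite $p$, group the indices by the interval $(2Lh,2(L+1)h]$ that contains $|\lambda_i-\mu_i|$. Use the $\ell^2$ bound for $L=0$ and \eqref{eq:tail} otherwise. Then
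\[
\|\lambda-\mu\|_p^p\le4(2h)^{p-2}+C4^ph^{p-2}\sum_{L=1}^{L_0}L^{p-2}e^{-cL}\le C^p(ph)^{p-2},
\]
because $L^{p-2}e^{-cL/2}\le(2p/c)^{p-2}$. The smaller of the two bounds is at most $CR_p(J_*)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:decay}]
We may assume that $q=J-2$ is large in terms of $\alpha$. The $j$-th largest modulus in $S$ is at most $(2/j)^\alpha$, so we may take $\beta=(2e/q)^\alpha$. Let $s=L\beta/q$ with $L=C_\alpha\log q\le q$. As $\delta=0$, we have $\varepsilon(s)\le e^{-L/8}$. The bound in Proposition~\ref{prop:count} is at most $Cq^{2\alpha+2}e^{-L/512}$, which is less than one for large $C_\alpha$. Thus $d_\infty\le2s$.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Proposition~\ref{prop:family}]
We have $f(x)=4\int_0^\infty\sum_{j\le\cN_\sigma(t)}\epsilon_j\cos(2\pi jx)\,dt$. Hence $|f|\le20\|\sigma\|_*\le1/2$, which gives the range of $W_\sigma$.

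The kernel is a tensor product. The factor $\theta\theta'/2$ has rank one, with eigenvalue $\E\theta^2/2=\Lambda$. The other factor is a convolution on $(\R/\Z)\times\Z_2$. Its eigenvalue is $1$ on the constants, $0$ on $(-1)^y$, and $\pm\epsilon_{|j|}\sigma_{|j|}$ on $e^{2\pi ijx}(\pm1)^y$ for $j\ne0$. This gives the spectrum, the distances and \eqref{eq:moments}. Finally, $t_2=(\E\theta)^2/2=9/32$.
\end{proof}

We will build a signed measure with vanishing even moments and then round it to integer weights without changing those moments. The rounding uses the following classical fact (see \cite{KN}), whose short proof we include.

\begin{prop}[Markov]\label{prop:markov}
Let $\chi:[0,1]\to[0,1]$ be measurable and let $N\ge2$. There is a union $E\subset[0,1)$ of at most $N$ intervals of the form $[a,a')$ such that $\int_Ex^j\,dx=\int_0^1\chi(x)x^j\,dx$ for $0\le j<N$.
\end{prop}

\begin{proof}
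The vectors $(\int\chi'x^j\,dx)_{j=0}^N$, over all measurable $\chi':[0,1]\to[0,1]$, form a convex set, which is compact by weak compactness. Among those with the required first $N$ coordinates, take one with the largest last coordinate. It is a boundary point, so it has a supporting hyperplane. The corresponding $\chi'$ therefore maximizes $\int\chi'Q$ for some nonzero polynomial $Q$ of degree at most $N$. This forces $\chi'=\one\{Q>0\}$ almost everywhere, and $Q$ changes sign at most $N$ times.
\end{proof}

\begin{prop}[Sequences with equal power sums]\label{prop:sequences}
There is an absolute constant $B\ge4$ with the following property. Let $L\ge1$ and $N\ge2L+2$ be integers, and let $6NB^L\le H\le N^3$. Then there are nonincreasing, finitely supported sequences $X,Y$ in $[0,1]$ such that:
\begin{enumerate}
\item[(a)] $\sum_iX_i^k=\sum_iY_i^k$ for all even $k$ with $2\le k\le N$;
\item[(b)] $X_i\ge L/N$ and $Y_i=0$ for at least $HB^{-L}/2$ indices $i$;
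\item[(c)] $\cN_X(x)+\cN_Y(x)\le3N+CH(1+Nx)^{-3}$ for $x\ge0$, and $\|X\|_*,\|Y\|_*\le C\sqrt N$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $x_j=\sin(j\pi/2N)$ for $0\le j\le N$, so that $j/N\le x_j\le2j/N$. Every even polynomial $Q$ of degree less than $2N$ satisfies
\begin{equation}\label{eq:alternating}
Q(0)+2\sum_{j=1}^{N-1}(-1)^jQ(x_j)+(-1)^NQ(1)=0 .
\end{equation}
Indeed, $Q(\sin\vartheta)$ is a combination of the functions $\cos2l\vartheta$ with $0\le l<N$. For each of these the left side is $\sum_{j=0}^{2N-1}(-1)^j\cos(lj\pi/N)=0$.

Let $q=\lfloor N/(2L+2)\rfloor$, so that $N/q\le8L$, and define
\[
P(x)=\prod_{i=1}^{L-1}\Big(1-\frac{x^2}{x_i^2}\Big)\cdot\Big(\frac{\sin q\vartheta}{q\sin\vartheta}\Big)^{2L+2},\qquad x=\sin\vartheta .
\]
This is an even polynomial of degree $2q(L+1)-4<N$. It satisfies $P(0)=1$ and vanishes at $x_1,\dots,x_{L-1}$. For $j\ge L$,
\[
|P(x_j)|\le(qx_j)^{-2L-2}\prod_{i=1}^{L-1}\frac{x_j^2}{x_i^2}
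\le\frac{(N/q)^{2L+2}}{((L-1)!)^2\,j^4}\le\frac{B^L}{j^4}
\]
for an absolute constant $B\ge4$, since $L!\ge(L/e)^L$.

Put $M=HB^{-L}\ge6N$. Let $w_j=2M(-1)^{j+1}P(x_j)$ for $L\le j<N$, and $w_N=M(-1)^{N+1}P(1)$. Applying \eqref{eq:alternating} to $P(x)$ and to $x^kP(x)$ gives
\[
|w_j|\le2Hj^{-4},\qquad\sum_jw_j=M,\qquad\sum_jw_jx_j^k=0\quad(k\text{ even},\ 2\le k\le N).
\]

We now round. Let $\Psi_0(x)=\sum_jw_j\one\{x<x_j\}$ on $[0,1]$. Apply Proposition~\ref{prop:markov} to the fractional part of $\Psi_0$, and set $\Psi=\lfloor\Psi_0\rfloor+\one_E$. This is a right-continuous, integer-valued step function with $\Psi(1)=0$. Thus $\Psi(x)=\sum_{y>x}\eta(y)$, where the integers $\eta(y)=\Psi(y-)-\Psi(y)$ are indexed by $y\in(0,1]$. For $1\le k\le N$,
\[
\sum_y\eta(y)y^k=k\int_0^1\Psi(x)x^{k-1}dx=k\int_0^1\Psi_0(x)x^{k-1}dx=\sum_jw_jx_j^k .
\]
Let $X$ list each $y$ with $\eta(y)>0$ exactly $\eta(y)$ times, and let $Y$ do the same for $-\eta$. Then (a) holds.

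The jumps of $\one_E$ have total size at most $2N$. The function $\lfloor\Psi_0\rfloor$ jumps only at the $x_j$ with $j\ge L$, and by at most $|w_j|+1$. Hence
\[
\cN_X(x)+\cN_Y(x)\le3N+2H\sum_{j>Nx/2}j^{-4},
\]
which is the first bound in (c). Taking square roots and integrating over $[0,1]$ gives the second, since $H\le N^3$.

Finally, $X$ has $\Psi(0)\ge M-1$ more nonzero terms than $Y$, and at most $2N$ nonzero terms of $X$ are smaller than $x_L$. So there are at least $M-1-2N\ge M/2$ indices with $X_i\ge x_L$ and $Y_i=0$. This is (b).
\end{proof}

Since $|a-a'|\le|\log a-\log a'|$ on $(0,1]$, the next proposition implies the lower bound in Theorem~\ref{thm:main}.

\begin{prop}[Hard pairs]\label{prop:hard}
For $p,J,\delta$ as in Theorem~\ref{thm:main}, there are $\sigma,\sigma'$ with $\|\sigma\|_*,\|\sigma'\|_*\le e^{-10}$ such that
\[
d_p(W_\sigma,W_{\sigma'})\ge cR_p(J_*),\qquad
|\log t_k(W_\sigma)-\log t_k(W_{\sigma'})|\le\delta\quad(2\le k\le J).
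\]
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:sequences} with
\[
N=\lceil\max\{8J_*,B\}\rceil,\qquad H=N^3,\qquad L=\lfloor\min\{p,\log N/\log B\}\rfloor .
\]
Its hypotheses hold because $4^L\le B^L\le N$ and $N\ge6$. Let $\sigma=aX$ and $\sigma'=aY$, where $a=c_0N^{-1/2}$. By (c), a small absolute constant $c_0\le1$ makes both norms at most $e^{-10}$. By (b) and $1\le L\le p$,
\[
d_p(W_\sigma,W_{\sigma'})\ge\Lambda a\,\frac LN\Big(\frac{N^3}{2B^L}\Big)^{1/p}\ge cLN^{-3/2+3/p}\ge cR_p(J_*).
\]
By (a) and Proposition~\ref{prop:family}, the moments agree exactly for $k\le N$. This finishes the proof if $J_*=J$. Otherwise $N\ge8J_\delta$. For $k>N$ we have $4\sum_j\sigma_j^k\le4a^{k-2}\|\sigma\|_2^2\le a^{N-1}$, and likewise for $\sigma'$. By \eqref{eq:moments} and \eqref{eq:Jdelta}, the log moments then differ by at most $a^{N-1}\le N^{-N/4}\le\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:decay}]
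Let $N$ be the larger of $J$ and a large integer depending on $\alpha$. Apply Proposition~\ref{prop:sequences} with $H=N^{1+1/\alpha}$ and $L=\lfloor\log N/(2\alpha\log B)\rfloor$. Since $(1+Nx)^{-3}\le(Nx)^{-1/\alpha}$, part (c) gives $\cN_X(x),\cN_Y(x)\le CNx^{-1/\alpha}$ on $(0,1]$. Thus $X_j,Y_j\le(CN/j)^\alpha$.

Take $a=c_\alpha N^{-\alpha}$, with $c_\alpha$ so small that $aX_j,aY_j\le(5j)^{-\alpha}$ and $\|aX\|_*,\|aY\|_*\le1/40$. When the eigenvalues of $W_{aX}$ are sorted by modulus, the four arising from $X_j$ occupy positions at most $4j+1\le5j$. So $W_{aX}$, and likewise $W_{aY}$, lies in $\mathcal W_\alpha$. Their first $N$ moments agree, and by (b) their distance is at least $\Lambda aL/N$, which has order $J^{-\alpha-1}\log J$.
\end{proof}

\subsection{Other summaries}
\begin{proof}[Proof of Proposition~\ref{prop:other}]
(i) Eigenvalues with the same index $|i|>r$ lie on the same side of zero and have modulus at most $r^{-1/2}$. So $d_\infty\le r^{-1/2}$, and interpolation with $d_2\le2$ gives the upper bound. For the lower bound use $W_\sigma$ and $W_{\sigma'}$, where $\sigma$ has $r$ nonzero terms, $\sigma'$ has $2r$, and all of them equal $1/(60\sqrt r)$.

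(ii) Let $h=(J+2)^{-3/2}/40$. For $v$ on the boundary of $[-1,1]^{J+1}$, put $\sigma_j(v)=h(J+2-j+v_j/2)$ for $1\le j\le J+1$. This sequence is positive and nonincreasing, and $\|\sigma(v)\|_*\le1/40$. The map $v\mapsto F(W_{\sigma(v)})$ is continuous. By the Borsuk--Ulam theorem it takes the same value at some pair $v,-v$. The two graphons are at distance $d_\infty=\Lambda h$.

For the converse, let $q=\lfloor J/4\rfloor$ and $h=q^{-3/2}$. Let $\phi_l$ equal $0$ below $lh$, equal $1$ above $(l+1)h$, and be linear in between. Let $F$ record $\lambda_{\pm l}$ and $\sum_j\phi_l(\pm\lambda_j)$ for $1\le l\le q$. These features are continuous. Suppose that $\lambda$ and $\mu$ have the same features and that $\lambda_i>\mu_i+2h$ for some $i\ge1$. Then $i>q$, so $\lambda_i\le qh$. For $l=\lfloor\mu_i/h\rfloor+1\le q$ we get $\sum_j\phi_l(\lambda_j)\ge i>\sum_j\phi_l(\mu_j)$, a contradiction. By symmetry, $d_\infty\le2h$.
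\end{proof}

\subsection{NCLM}
We need two standard facts. The first is the Hoeffding projection of a subgraph count (compare \cite{BCL}), with the dependence on $k$ made explicit. The second rests on an eigenvalue bound for distance matrices of the kind proved in \cite{Ball}.

\begin{prop}[Linearization]\label{prop:linear}
Let $A$ be sampled from $W$, let $2\le k\le n$, and put $h_k(\xi_1)=\E[A_{12}A_{23}\cdots A_{k1}\mid\xi_1]$. Then
\[
m_k(A)=t_k(W)+\frac kn\sum_{i=1}^n\big(h_k(\xi_i)-t_k(W)\big)+e_k,\qquad(\E e_k^2)^{1/2}\le\frac{2k^2}n .
\]
\end{prop}

\begin{proof}
The moment $m_k(A)$ is the average of $I_{\mathbf i}=A_{i_1i_2}\cdots A_{i_ki_1}$ over all $k$-tuples $\mathbf i$. Restricting to tuples with distinct entries changes the average by at most $k^2/n$. For such tuples let
\[
\tilde I_{\mathbf i}=I_{\mathbf i}-t_k-\sum_{l=1}^k(h_k(\xi_{i_l})-t_k).
\]
This is the residual of an orthogonal projection, so $\E\tilde I_{\mathbf i}^2\le1$. It has conditional mean zero given any single $\xi_j$. Hence two residuals are uncorrelated unless their tuples share at least two nodes, which happens for a fraction at most $k^4/n^2$ of the pairs. The average of the residuals thus has $L^2$ norm at most $k^2/n$.
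\end{proof}

\begin{prop}[Spectral clustering]\label{prop:cluster}
Let $D$ be the distance matrix of $T$ points in a Euclidean space that occupy exactly $K\ge2$ positions, at mutual distances at least $\Gamma>0$. There is $c_T>0$, depending only on $T$, such that spectral clustering of any symmetric $\hat D$ with $\|\hat D-D\|_F\le c_T\Gamma$ groups the points by position.
\end{prop}

\begin{proof}
Let $\mathcal D$ be the $K\times K$ distance matrix of the positions. The matrix $G_u=(e^{-u\mathcal D_{ij}^2})$ is positive semidefinite for $u>0$. For $u\ge\log(2K)/\Gamma^2$, diagonal dominance gives $G_u\succeq I/2$. Using $r=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ur^2})u^{-3/2}du$, we find for unit vectors $v\perp\one$ that
\[
-v^\top\mathcal Dv=\frac1{2\sqrt\pi}\int_0^\infty v^\top G_uv\,u^{-3/2}du\ge\gamma:=\frac\Gamma{2\sqrt{\pi\log2K}} .
\]
So $\mathcal D$ has $K-1$ eigenvalues at most $-\gamma$. Its trace is zero, so the last one is at least $\gamma$.

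Write $D=Z\mathcal DZ^\top$, where $Z$ is the membership matrix. Then $D$ has rank $K$, its nonzero eigenvalues have modulus at least $\gamma$, and its range is that of $Z$. The rows of its eigenvector matrix are thus equal within groups and at least $\sqrt{2/T}$ apart between groups. By the Davis--Kahan theorem, the rows for $\hat D$ are, after an orthogonal transformation, as close to these as we wish when $c_T$ is small. The true partition then has $K$-means cost below $1/(2T)$. Every other partition into at most $K$ parts puts points from different groups together, and so costs more than $1/(2T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nclm}(i)]
For $\delta=n^{-1/4}$ we have $J_\delta\ge\ell_n/4$, so $J/4\le J_*\le J$. If the constant in the hypothesis is large enough, Theorem~\ref{thm:main} shows that any two of the graphons differ by more than $n^{-1/4}$ in some $t_k$ with $k\le J$. The vectors $g_J(W_a)$ are therefore at mutual distances at least $n^{-1/4}$.

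For $k\le\ell_n$ we have $t_k\ge b^k\ge n^{-o(1)}$. Proposition~\ref{prop:linear} gives $\E(m_k/t_k-1)^2\le n^{-1+o(1)}$, uniformly in these $k$. So with probability tending to one, $\|g_J(A_i)-g_J(W_{z_i})\|_2\le n^{-1/3}$ for all $i$. Now apply Proposition~\ref{prop:cluster}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nclm}(ii)]
Let $W_1,W_2$ be the pair from Proposition~\ref{prop:hard} with $\delta=1/n$. Let $A$ be sampled from either one. Put $\zeta_i=1$ if node $i$ has $\theta=1$ and $\zeta_i=-1$ otherwise, and let $\bar\zeta$ be the mean of these $n$ independent uniform signs. Set $c_2=2/3$, $c_k=3k/5$ for $k\ge3$, and $\eta=n^{-3/4}$. We claim that with probability tending to one,
\begin{equation}\label{eq:uniform}
\log m_k(A)=\log t_k+c_k\bar\zeta+O(k\eta)\qquad\text{for all }k\ge2\text{ simultaneously}.
\end{equation}

By translation invariance in $(x,y)$, we have $h_2/t_2=\theta/\E\theta=1+\zeta/3$, and $h_k/t_k=\theta^2/\E\theta^2=1+3\zeta/5$ for $k\ge3$. So Proposition~\ref{prop:linear} reads $m_k/t_k=1+c_k\bar\zeta+e_k/t_k$. Let $k_0$ be the largest even integer not exceeding $(\log n)/10$. For $k\le k_0+2$ we have $t_k\ge4^{-k}\ge n^{-0.14}/16$. By Chebyshev's inequality and a union bound, with probability tending to one, $|\bar\zeta|\le n^{-2/5}$ and $|e_k|/t_k\le\eta$ for all these $k$. On this event,
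\[
\log m_k=\log t_k+c_k\bar\zeta+O(\eta),\qquad 2\le k\le k_0+2 .
\]

The higher moments follow deterministically. For $k\ge k_0$, formula \eqref{eq:moments} and $\|\sigma\|_2,\|\sigma'\|_2\le e^{-10}$ give $\log t_k=k\log\Lambda+O(1/n)$. With $w=\log\Lambda+3\bar\zeta/5$, we thus have $\log m_k=kw+O(\eta)$ for $k=k_0$ and $k=k_0+2$. Let $\hat\lambda$ be the largest eigenvalue of $A/n$, which is also largest in modulus. The inequalities
\[
m_{k_0+2}/m_{k_0}\le\hat\lambda^2,\qquad\hat\lambda^{k_0}\le m_{k_0}
\]
give $\log\hat\lambda=w+O(\eta)$. As $k_0$ is even, every $k\ge k_0$ satisfies
\[
|m_k\hat\lambda^{-k}-1|\le m_{k_0}\hat\lambda^{-k_0}-1=O(k_0\eta).
\]
Hence $\log m_k=kw+O(k\eta)$, and \eqref{eq:uniform} is proved.

Let $\mathbf c=(c_2,\dots,c_J)$, and write $\bar\zeta^{(i)}$ for the mean sign in network $i$. The log moments of $W_1$ and $W_2$ differ by at most $1/n$ up to order $J$, and $c_k\ge k/3$. So \eqref{eq:uniform} gives, whatever the labels,
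\[
\hat D_{ij}=\|\mathbf c\|_2\big(|\bar\zeta^{(i)}-\bar\zeta^{(j)}|+O(n^{-3/4})\big)
\]
with probability tending to one. The central limit theorem gives the stated limit, with $v_n=\|\mathbf c\|_2/\sqrt n$.

Finally, let $T\ge3$ and choose a wrong partition into two nonempty groups. Let $D^0$ have entries $0$ within these groups and $1$ between them. By Proposition~\ref{prop:cluster}, spectral clustering returns this partition on an open neighborhood of $D^0$. The matrix $(|Z_i-Z_j|)$ lies in that neighborhood with positive probability. Spectral clustering is unchanged by scaling, so the portmanteau theorem completes the proof.
\end{proof}

\end{document}
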